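\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbb A}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\KL}{\operatorname{H}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Propagation of chaos under spectral independence]{The exact speed of propagation of chaos in spectrally independent spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

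\subjclass[2020]{Primary: 82B05, Secondary: 82B20, 60K35, 94A17}
\keywords{Propagation of chaos, relative entropy, spectral independence, pair correlations, Ising model.}

\begin{document}

\begin{abstract}
Jalowy, L\"owe and Terveer showed that in the high-temperature Curie--Weiss model at zero field, the relative entropy of $k=o(N)$ spins is asymptotically $\binom k2$ times that of two spins. We prove that this law requires neither exchangeability nor a mean-field interaction. Let $\bar H_k$ be the relative entropy of a $k$-spin marginal with respect to the product of its one-spin marginals, averaged over all blocks of $k$ sites. For every marginally bounded measure that is spectrally independent with constant $K$, we show
\[
\Big|\bar H_k-\binom k2\bar H_2\Big|\le C\Big(\frac kn\Big)^3\bar H_n,
\qquad 2\le k\le n\le N/K,
\]
and the exponent is optimal. For spectrally independent Gibbs measures with bounded fields and uniformly summable pair interactions, this gives $\bar H_k=\binom k2\bar H_2\,(1+O(k/N))$. The same expansion holds for Ising models whose interaction matrix has spectral width at most $\beta<1$ and whose magnetizations stay away from $\pm1$. Its coefficient is explicit when the rows of the matrix are small in $\ell^2$. For zero-field Ising ferromagnets at any temperature, the relative error is $O(k\chi/N)$, where $\chi$ is the largest eigenvalue of the correlation matrix.
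\end{abstract}

\maketitle

\section{Introduction and main results}

A system of $N$ spins is chaotic if small groups of its spins are nearly independent. Ben Arous and Zeitouni \cite{BZ} proved this for groups of $k=o(N)$ spins in mean-field models with a unique non-degenerate minimizer of the free energy. For continuous mean-field models, Lacker \cite{Lacker} and Ren and Wang \cite{RW} gave conditions under which the relative entropy of such a group is $O(k^2/N^2)$.

Jalowy, L\"owe and Terveer \cite[Theorem 1.1]{JLT} recently found the exact asymptotics for the Curie--Weiss model at zero field. For fixed $0<\beta<1$ and $2\le k=o(N)$, the relative entropy of $k$ spins with respect to the uniform measure is
\begin{equation}\label{eq:JLT}
\frac{\beta^2}{4(1-\beta)^2}\frac{k(k-1)}{N^2}\,(1+o(1)).
\end{equation}
In other words, the entropy of a block is to leading order the sum of the entropies of its pairs. Their proof writes the Gibbs measure as a mixture of i.i.d.\ laws over one real parameter.

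We show that this pair law is a consequence of spectral independence, a standard high-temperature condition. It therefore extends to lattice models, to couplings of both signs, to external fields and to general spin spaces. We also replace the $o(1)$ in the pair law by an error of optimal order.

\subsection{The model}
Let $(S,\nu_0)$ be a standard Borel probability space. If $S$ is finite, we take $\nu_0$ uniform. Let $\sigma=(\sigma_1,\dots,\sigma_N)$ have a law $\mu\ll\nu_0^{\otimes N}$, and write $\mu_A$ for its marginal on $A\subseteq[N]$. We study
\[
H_A:=\KL\Big(\mu_A\,\Big|\,\bigotimes_{i\in A}\mu_i\Big),
\qquad
\bar H_k:=\binom Nk^{-1}\sum_{|A|=k}H_A,
\]
where $\KL$ denotes relative entropy. For the zero-field Curie--Weiss model, $\bar H_k$ is the quantity in \eqref{eq:JLT}. For a pair, $H_{\{i,j\}}$ is the mutual information $I(i;j)$ of $\sigma_i$ and $\sigma_j$. To control individual blocks as well as their average, we put
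\[
\bar\Delta_k:=\binom Nk^{-1}\sum_{|A|=k}\Big|H_A-\sum_{\{i,j\}\subseteq A}I(i;j)\Big|.
\]

A \emph{pinning} of size $m$ is a configuration $\tau\in S^B$ on a set $B$ of $m$ sites. The other sites are \emph{free}. We write $\mu^\tau$ for the law of $\sigma$ given $\sigma_B=\tau$, and $\rho_i^\tau$, $\rho_{ij}^\tau$ for the densities of one and two free spins under $\mu^\tau$. Conditions on pinnings are imposed for $\mu_B$-almost every $\tau$, and the superscript is dropped when $B=\emptyset$.

We use two conditions. \emph{Spectral independence} with constant $K\ge1$, introduced by Anari, Liu and Oveis Gharan \cite{ALO}, means that
\begin{equation}\label{SI}\tag{SI}
\Var_{\mu^\tau}\Big(\sum_{i\text{ free}}f_i(\sigma_i)\Big)
\le K\sum_{i\text{ free}}\Var_{\mu^\tau}\big(f_i(\sigma_i)\big)
\end{equation}
for all square-integrable $f_i$. \emph{Marginal boundedness} with constant $b\in(0,1]$, as in \cite{CLV}, means that
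\begin{equation}\label{MB}\tag{MB}
\rho_i^\tau\in\{0\}\cup[b,1/b]\qquad\nu_0\text{-almost everywhere, for every free }i.
\end{equation}
The value $0$ allows hard constraints.

\subsection{Main results}
Our first theorem assumes nothing about the form of the interaction.

\begin{theorem}\label{thm:general}
Let $2\le k\le n\le N/K$, and suppose that \eqref{SI} and \eqref{MB} hold for all pinnings of size at most $n$. Then
\begin{equation}\label{eq:general}
\Big|\bar H_k-\binom k2\bar H_2\Big|\le C\Big(\frac kn\Big)^{3}\bar H_n
\qquad\text{and}\qquad
\bar\Delta_k\le C\Big(\frac kn\Big)^{5/2}\bar H_n,
\end{equation}
where $C$ depends only on $b$.
\end{theorem}

In this generality the pair term may vanish, as it does for independent triples of $\pm1$ spins with density $1+\frac12x_1x_2x_3$. For pair interactions, it dominates the error.

\begin{theorem}\label{thm:pair}
Let $\mu$ have density proportional to
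$\exp\big(\sum_ih_i(x_i)+\sum_{i<j}\phi_{ij}(x_i,x_j)\big)$, and put $\phi_{ji}(y,x):=\phi_{ij}(x,y)$. Suppose that
\[
\|h_i\|_\infty+\sum_{j\ne i}\|\phi_{ij}\|_\infty\le L\qquad\text{for all }i,
\]
and that \eqref{SI} holds for all pinnings of size at most $N/K$. Then, for $2\le k\le N$ and with $\delta=k/N$,
\begin{equation}\label{eq:pairlaw}
\Big|\bar H_k-\binom k2\bar H_2\Big|\le C\delta\binom k2\bar H_2
\qquad\text{and}\qquad
\bar\Delta_k\le C\sqrt\delta\binom k2\bar H_2,
\end{equation}
where $C$ depends only on $K$ and $L$.
\end{theorem}

For example, \eqref{SI} holds on any spin space if $\max_i\sum_j\|\phi_{ij}\|_\infty\le\beta<1$, with $K=(1-\beta)^{-1}$. This follows from Wu's Poincar\'e inequality under Dobrushin's condition \cite{Wu}, and it includes the Curie--Weiss model for every $\beta<1$.

The first bounds in \eqref{eq:general} and \eqref{eq:pairlaw} are of optimal order. Take $N/3$ independent copies of a zero-field Ising chain on three sites with a fixed positive coupling, so that \eqref{SI} holds with $K=3$. Within one chain, $H_{\{1,2,3\}}=I(1;2)+I(2;3)$. Hence
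\[
\bar H_k-\binom k2\bar H_2=-\frac{k(k-1)(k-2)}{3(N-1)(N-2)}\,I(1;3),
\]
while $I(1;3)>0$, $\bar H_2\asymp1/N$ and $\bar H_{N/3}\asymp N$.

\begin{remark}[Related literature]
Besides \cite{JLT}, the closest result is due to Arnese and Lacker \cite[Theorem 2.2]{AL}. For strongly log-concave measures with condition number $\lambda$, they prove $\bar H_k\le\lambda\frac{k(k-1)}{N(N-1)}\bar H_N$, by combining \eqref{SI} under pinnings with Fisher information. Theorem~\ref{thm:general} implies a bound of this type, namely $\bar H_k\le C(k/n)^2\bar H_n$, and it also identifies the leading term. Neither set of hypotheses contains the other: ours allows discrete spins, while correlated Gaussians violate \eqref{MB}.

The bounds in \cite{BZ,Lacker,RW} compare with the mean-field limit, whereas we follow \cite{AL} and compare with the true one-spin marginals. The two references agree in the setting of \eqref{eq:JLT}. Formal expansions of the entropy in pair correlations appear in \cite{SM}. The paper \cite{JLT} also treats the chi-square divergence, which we do not consider.
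\end{remark}

For Ising spins we can drop the summability of the interaction, and with it \eqref{MB}. Let $J$ be a real symmetric matrix with zero diagonal, let $h\in\R^N$, and set
\[
\mu_{J,h}(\sigma)\propto\exp\Big(\frac12\,\sigma\cdot J\sigma+h\cdot\sigma\Big),
\qquad\sigma\in\{-1,+1\}^N.
\]
We write $\|J\|$ for the operator norm, $\|J\|_F$ for the Frobenius norm, and $|J_i|$ for the Euclidean norm of the $i$th row. Let $K(J)$ be the supremum over $h$ of the largest eigenvalue of the correlation matrix of $\mu_{J,h}$. Pinnings are limits of external fields, so every $\mu_{J,h}$ satisfies \eqref{SI} with $K=K(J)$ for all pinnings.

\begin{theorem}\label{thm:ising}
Let $\mu=\mu_{J,h}$ and $2\le k\le N$.
\begin{enumerate}
\item[(a)] Suppose that $\|J\|\le L$, $K(J)\le L$ and $\Var(\sigma_i)\ge1/L$ for all $i$. Then \eqref{eq:pairlaw} holds with $\delta=k/N$, and $\bar H_2\asymp\|J\|_F^2/N^2$. The constants depend only on $L$.
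\item[(b)] Suppose that all $J_{ij}\ge0$ and $h=0$. Let $\chi$ be the largest eigenvalue of $(\E[\sigma_i\sigma_j])_{i,j}$. Then $K(J)=\chi$, and \eqref{eq:pairlaw} holds with $\delta=k\chi/N$ and an absolute constant $C$.
\end{enumerate}
\end{theorem}

Bounds on $K(J)$ are known in the following cases.
\begin{itemize}
\item If $\lambda_{\max}(J)-\lambda_{\min}(J)\le\beta<1$, then $\|J\|\le\beta$ and $K(J)\le(1-\beta)^{-1}$. Indeed, Eldan, Koehler and Zeitouni \cite{EKZ} prove
$(1-\beta)\Var(f)\le\sum_i\E\Var(f\mid\sigma_j,\,j\ne i)$ for all $f$ and $h$. This covers, with high probability, the Sherrington--Kirkpatrick model at inverse temperature below $1/4$.
\item If all $J_{ij}\ge0$ and $\|J\|\le\beta<1$, then $K(J)=\chi\le(1-\beta)^{-1}$. This is because Fisher's walk bound \cite{Fisher} gives $\E[\sigma_i\sigma_j]\le\sum_{r\ge0}(J^r)_{ij}$ at zero field.
\item For the nearest-neighbour ferromagnet on any finite subset of $\mathbb Z^d$, $K(J)=\chi$ is at most the infinite-volume susceptibility. The latter is finite for every $\beta<\beta_c$ \cite{ABF}.
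\end{itemize}

Part (b) applies at every temperature. In the Curie--Weiss model with $q=\E[\sigma_1\sigma_2]$, we have $\chi=1+(N-1)q$ and $\bar H_2=\frac12q^2(1+O(q^2))$. Therefore
\[
\bar H_k=\frac{k(k-1)}4\,q^2\,\big(1+O(kq+k/N)\big)
\]
uniformly in $\beta$. With the asymptotics of $q$ from \cite{JLT}, this yields the high-temperature, critical and near-critical entropy formulas of that paper.

Finally, we compute the coefficient when all rows of $J$ are small.

\begin{theorem}\label{thm:explicit}
Assume the hypotheses of Theorem~\ref{thm:ising}(a). Let $D$ be the diagonal matrix with entries $\Var(\sigma_i)$, and suppose that the eigenvalues $\theta_1,\dots,\theta_N$ of $D^{1/2}JD^{1/2}$ are at most $1-1/L$. Then, with $\varepsilon:=\max_i|J_i|$ and for $2\le k\le N$,
\[
\bar H_k=\frac{k(k-1)}{4N(N-1)}\sum_{l=1}^N\Big(\frac{\theta_l}{1-\theta_l}\Big)^2
\Big(1+O\Big(\varepsilon+\frac kN\Big)\Big),
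\]
where the implied constant depends only on $L$.
\end{theorem}

The eigenvalue condition holds whenever $\|J\|\le1-1/L$. For the zero-field Curie--Weiss model, one eigenvalue is $\beta(1-1/N)$, the others are $-\beta/N$, and $\varepsilon\le N^{-1/2}$. We thus recover \eqref{eq:JLT} with a rate. The theorem applies equally to any $d$-regular graph with couplings $\beta/d$, $0<\beta<1$, and bounded fields, where $\varepsilon=\beta/\sqrt d$.

\subsection{Proof ideas}
By the chain rule, the second difference of $\bar H_k$ in $k$ is the average mutual information of two spins given a random pinning. This identity underlies the pinning lemma of Montanari \cite{Montanari} and Raghavendra and Tan \cite{RT}. We must therefore show that pinning a few spins barely changes the pair correlations, relative to their own size.

We reveal the spins in random order, as in the coordinate-by-coordinate localization of Chen and Eldan \cite{CE}. The off-diagonal covariance then has a quadratic drift, which \eqref{SI} controls. Its martingale part involves third cumulants, and we avoid estimating them. Instead, we express the covariance at an early time $t$ through conditional expectations of quantities at later times $m$. These quantities do not depend on the order in which the $m$ spins were revealed. Hence the first $t$ spins explain only a fraction $O(t/m)$ of their variance, and the resulting factors $\sqrt{t/m}$ can be summed without loss.

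Section~\ref{sec:core} carries this out and passes from covariances to mutual informations. Sections~\ref{sec:bounded}--\ref{sec:explicit} deduce the theorems.

\section{The common core: stability of pair correlations}\label{sec:core}

Write $I^\tau(i;j)$ for the mutual information of $\sigma_i$ and $\sigma_j$ under $\mu^\tau$, and $I(i;j\mid B)$ for its mean over $\tau\sim\mu_B$. Averaging over all $i\ne j$ and all $B\subseteq[N]\setminus\{i,j\}$ with $|B|=m$, define
\[
a_m:=\operatorname{avg}I(i;j\mid B),
\qquad
e_m:=\operatorname{avg}\big|I(i;j\mid B)-I(i;j)\big|.
\]
Two applications of the chain rule give
$H_{\{i_1,\dots,i_k\}}=\sum_{q<r}I(i_q;i_r\mid\{i_1,\dots,i_{q-1}\})$. Consequently,
\begin{equation}\label{eq:chain}
\bar H_k=\sum_{m=0}^{k-2}(k-1-m)\,a_m,
\qquad
\bar\Delta_k\le\sum_{m=0}^{k-2}(k-1-m)\,e_m.
\end{equation}
The weights sum to $\binom k2$, we have $a_0=\bar H_2$, and $\bar H_k$ is nondecreasing in $k$. We will also use the trivial bounds
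\begin{equation}\label{eq:trivial}
\Big|\bar H_k-\binom k2\bar H_2\Big|\le\bar\Delta_k\le\bar H_k+\binom k2\bar H_2.
\end{equation}

For the rest of this section, let $N\ge4$ and fix an integer $1\le s\le\min\{N/2,N/K\}$. We assume that
\begin{itemize}
\item \eqref{SI} and the upper bound $\rho_i^\tau\le1/b$ hold for pinnings of size at most $s+1$;
\item \eqref{MB} holds for the empty pinning.
\end{itemize}
We put $a^*:=\max_{m\le s}a_m$. Constants $C$ depend only on $b$. Integrals are taken with respect to powers of $\nu_0$, and relations between densities hold almost everywhere.

Let $\pi$ be a uniform permutation of $[N]$, independent of $\sigma$. The variables $Z_m:=(\pi(m),\sigma_{\pi(m)})$ are exchangeable. Let $\F_m$ be generated by $Z_1,\dots,Z_m$, and let $\tau_m$ be the pinning they define. Thus $\tau_m$ records the revealed sites and their spins, but not their order. Given $\F_m$, the law of $\sigma$ is $\mu^{\tau_m}$. For a random element $F$ of a separable Hilbert space, we write $\Var(F)=\E\|F-\E F\|^2$.

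The first lemma is a version, for the sequence $(Z_m)$, of the local-to-global variance argument of \cite{AlevLau,CE}.

\begin{lemma}\label{lem:variance}
Let $1\le t\le s$ and $t\le r\le N$. If $F$ is a square-integrable function of $\tau_r$ with values in a separable Hilbert space, then
\[
\Var\big(\E[F\mid\F_t]\big)\le2t\Big(\frac1r+\frac KN\Big)\Var(F).
\]
For $r\le s$, the factor on the right is at most $4t/r$.
\end{lemma}

\begin{proof}
By expanding in an orthonormal basis, we may take $F$ real. We may also assume $t\le r/2$, since otherwise the factor exceeds one. Fix $m<t$, put $M=N-m$, and let $\E_m$ and $\Var_m$ denote conditioning on $\F_m$. Given $\F_m$, write
\[
\E_{m+1}F-\E_mF=f(Z_{m+1}),
\qquad
v:=\E_m[f(Z_{m+1})^2]=\frac1M\sum_{i\text{ free}}\E_m[f(i,\sigma_i)^2].
\]
The sum $\sum_{i\text{ free}}f(i,\sigma_i)$ has conditional mean zero, so \eqref{SI} gives
\[
\E_m[f(Z_{m+1})f(Z_{m+2})]
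=\frac{\E_m\big[\big(\sum_if(i,\sigma_i)\big)^2\big]-Mv}{M(M-1)}
\le\frac{K}{M-1}\,v.
\]
Let $\bar f$ be the average of $f(Z_{m+1}),\dots,f(Z_r)$. By exchangeability,
\[
\E_m[\bar f^{\,2}]\le\Big(\frac1{r-m}+\frac K{M-1}\Big)v\le2\Big(\frac1r+\frac KN\Big)v.
\]
Since $F$ is symmetric in $Z_{m+1},\dots,Z_r$, we also have $\E_m[(F-\E_mF)\bar f\,]=v$. The Cauchy--Schwarz inequality yields $v\le2(1/r+K/N)\Var_m(F)$. Take expectations and sum over $0\le m<t$. The last claim follows from $K/N\le1/s$.
\end{proof}

For distinct free sites, define the covariance kernel
\[
c_{ij}^\tau(x,y):=\rho_{ij}^\tau(x,y)-\rho_i^\tau(x)\rho_j^\tau(y).
\]
We set $c_{ij}^\tau=0$ if $i=j$ or if one of the sites is pinned. Let $\Phi(u,w):=w\log(w/u)-w+u$, with $\Phi(u,0)=u$ for $u\ge0$. Then $I^\tau(i;j)=\int\Phi(\rho_i^\tau\otimes\rho_j^\tau,\rho_{ij}^\tau)$. Taylor's formula and $\log z\le z-1$ give
\begin{equation}\label{eq:Phi}
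\frac{(w-u)^2}{2\max\{u,w\}}\le\Phi(u,w)\le\frac{(w-u)^2}{u},\qquad u>0.
\end{equation}
Let $\tau$ have size at most $s$. Applying the lower bound to $\rho_j^\tau(y)$ and the conditional density $\rho_{ij}^\tau(x,y)/\rho_i^\tau(x)$, both at most $1/b$, we obtain
\begin{equation}\label{eq:pinsker}
b\int(c_{ij}^\tau)^2\le\int\frac{c_{ij}^\tau(x,y)^2}{\rho_i^\tau(x)}\le\frac2b\,I^\tau(i;j).
\end{equation}
Here and below $0/0=0$.

We regard families $X=(X_{ij})_{i\ne j}$ of kernels as elements of the Hilbert space with norm $\|X\|^2=\frac1{N(N-1)}\sum_{i\ne j}\int X_{ij}^2$. For random $X$, we put $\|X\|_2^2=\E\|X\|^2$. Two given sites are free at time $m\le s$ with probability
\[
p_m:=\frac{(N-m)(N-m-1)}{N(N-1)}\ge\frac16.
\]
The process to be controlled is $X_m:=c^{\tau_m}/p_m$.

\begin{lemma}\label{lem:drift}
For $m\le s$ we have $\|X_m\|_2\le C\sqrt{a_m}$. For $m<s$ there is a function $Y_m$ of $\tau_m$ such that
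\[
\E[X_{m+1}\mid\F_m]=X_m-Y_m
\qquad\text{and}\qquad
\|Y_m\|_2\le\frac Cs\sqrt{a_m}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:pinsker} and
\begin{equation}\label{eq:meanI}
\frac1{N(N-1)}\,\E\sum_{i\ne j\text{ free}}I^{\tau_m}(i;j)=p_ma_m.
\end{equation}
Now fix $\tau=\tau_m$, put $M=N-m$, and let $i,j,l$ be distinct free sites. Revealing $\sigma_l=z$ adds the centered quantity $c_{il}^\tau(x,z)/\rho_l^\tau(z)$ to $\rho_i^\tau(x)$, and similarly for $j$. It leaves $\rho_{ij}^\tau$ unchanged in the mean. Revealing $i$ or $j$ sets $c_{ij}$ to zero. Therefore
\[
\E[c^{\tau_{m+1}}\mid\F_m]=\frac{M-2}{M}c^\tau-\frac1MR^\tau,
\qquad
R_{ij}^\tau(x,y):=\sum_{l\text{ free}}\int\frac{c_{il}^\tau(x,z)c_{lj}^\tau(z,y)}{\rho_l^\tau(z)}\,\nu_0(dz).
\]
Since $p_{m+1}/p_m=(M-2)/M$, we may take $Y_m=R^{\tau_m}/(Mp_{m+1})$.

Let $T$ be the operator on $\bigoplus_{i\text{ free}}L^2(\nu_0)$ with kernel $c_{lj}^\tau(z,y)/\sqrt{\rho_l^\tau(z)}$. The kernels $R_{ij}^\tau$ are the off-diagonal blocks of $T^*T$. By \eqref{SI},
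\[
\Big|\sum_{i,j}\int f_i(x)c_{ij}^\tau(x,y)f_j(y)\Big|
=\Big|\Var_{\mu^\tau}\Big(\sum_if_i\Big)-\sum_i\Var_{\mu^\tau}(f_i)\Big|
\le K\sum_i\int f_i^2\rho_i^\tau.
\]
Polarizing and using $\rho_i^\tau\le1/b$, we get $\|T\|_{\rm op}\le K/\sqrt b$. Together with \eqref{eq:pinsker}, this gives
\[
\sum_{i\ne j}\int(R_{ij}^\tau)^2\le\|T\|_{\rm op}^2\|T\|_{\rm HS}^2
\le\frac{2K^2}{b^2}\sum_{i\ne j\text{ free}}I^\tau(i;j).
\]
By \eqref{eq:meanI} and $M\ge N/2$, we conclude that $\|Y_m\|_2\le C(K/N)\sqrt{a_m}\le C\sqrt{a_m}/s$.
\end{proof}

\begin{proposition}\label{prop:stability}
For $1\le t\le s$,
\[
\|\E X_t-X_0\|\le C\frac ts\sqrt{a^*}
\qquad\text{and}\qquad
\Var(X_t)\le C\frac ts\,a^*.
\]
\end{proposition}

\begin{proof}
The first bound follows from $X_0-\E X_t=\sum_{m<t}\E Y_m$. For the second, Lemma~\ref{lem:drift} gives the backward representation
\begin{equation}\label{eq:backward}
X_t=\E[X_s\mid\F_t]+\sum_{m=t}^{s-1}\E[Y_m\mid\F_t].
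\end{equation}
Here $X_s$ is a function of $\tau_s$ and $Y_m$ is a function of $\tau_m$. Applying Lemma~\ref{lem:variance} to each term, we find
\[
\sqrt{\Var(X_t)}\le2\sqrt{\frac ts}\,\|X_s\|_2+\sum_{m=t}^{s-1}2\sqrt{\frac tm}\,\|Y_m\|_2
\le C\sqrt{\frac{t\,a^*}s},
\]
because $\sum_{m=1}^sm^{-1/2}\le2\sqrt s$.
\end{proof}

We now pass to mutual informations. Fix $1\le t\le s$, and let $\E_{ij}$ denote expectation conditional on $i$ and $j$ being free at time $t$. On this event, abbreviate
\[
w=\rho_{ij}^{\tau_t}(x,y),\qquad u=\rho_i^{\tau_t}(x)\rho_j^{\tau_t}(y),\qquad c=w-u.
\]
Let $w_0,u_0,c_0$ be the same quantities without pinning. Up to null sets, $u_0=0$ forces $u=w=0$, and either of $u=0$ and $w_0=0$ forces $w=0$. We therefore integrate only over $\{u_0>0\}$. On this set, $g:=w_0/u_0$ satisfies
\begin{equation}\label{eq:g}
g\le b^{-4},\qquad|g-1|\le b^{-2}|c_0|,\qquad w_0\le b^{-2}g.
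\end{equation}
We write $\Av[\,\cdot\,]:=\frac1{N(N-1)}\sum_{i\ne j}\int\E_{ij}[\,\cdot\,]$, so that $a_t=\Av[\Phi(u,w)]$.

\begin{proposition}\label{prop:information}
Let $1\le t\le s$ and $r_t:=\Av\big[\Phi(gu,w)\ind_{\{0<u<b^2/4\}}\big]$. Then
\[
|a_t-a_0|\le C\frac ts\,a^*+r_t
\qquad\text{and}\qquad
e_t\le C\sqrt{\frac ts}\,a^*+r_t.
\]
Moreover, for almost every $(x,y)$,
\begin{equation}\label{eq:wvar}
\E_{ij}[(w-w_0)^2]\le C\frac ts\,g.
\end{equation}
\end{proposition}

\begin{proof}
If a random variable $\xi$ vanishes unless $i$ and $j$ are free at time $t$, then $\E_{ij}[\xi]=\E[\xi/p_t]$ and $\E_{ij}[\xi^2]\le\E[(\xi/p_t)^2]$. Hence, for every constant $\xi_0$,
\begin{equation}\label{eq:conditioning}
\E_{ij}[(\xi-\xi_0)^2]\le\E[(\xi/p_t-\xi_0)^2].
\end{equation}
In particular, Proposition~\ref{prop:stability} gives
\begin{equation}\label{eq:cvar}
\Av[(c-c_0)^2]\le\E\|X_t-X_0\|^2\le C\frac ts\,a^*.
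\end{equation}
Next, let $W_m=\rho_{ij}^{\tau_m}(x,y)/p_m$ if $i,j$ are free at time $m$, and $W_m=0$ otherwise. For almost every $(x,y)$, the sequence $(W_m)_{m\le s}$ is a martingale with mean $w_0$ and values in $[0,6b^{-2}]$. By Lemma~\ref{lem:variance}, $\Var(W_t)\le(4t/s)\Var(W_s)\le Cw_0t/s$. With \eqref{eq:conditioning} and \eqref{eq:g}, this proves \eqref{eq:wvar}.

The definition of $\Phi$ gives the identity
\begin{equation}\label{eq:tangent}
\Phi(u,w)=\Phi(gu,w)+w\log g+u(1-g).
\end{equation}
Fix the set $B\subseteq[N]\setminus\{i,j\}$ of pinned sites and average over their spins. Then $w$ has mean $w_0$, so $u-u_0$ has the same mean as $c_0-c$. Since $\int w_0\log g=I(i;j)$ and $\int u_0(1-g)=0$, we obtain
\begin{equation}\label{eq:expansion}
I(i;j\mid B)-I(i;j)=\int\E\big[(g-1)(c-c_0)\,\big|\,B\big]+\int\E\big[\Phi(gu,w)\,\big|\,B\big].
\end{equation}
For the first term, the Cauchy--Schwarz inequality, \eqref{eq:g}, Proposition~\ref{prop:stability} and \eqref{eq:cvar} yield
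\begin{align*}
\big|\Av[(g-1)(c-c_0)]\big|&\le b^{-2}\|X_0\|\,\|\E X_t-X_0\|\le C\frac ts\,a^*,\\
\Av\big[|g-1||c-c_0|\big]&\le b^{-2}\|X_0\|\,\Av[(c-c_0)^2]^{1/2}\le C\sqrt{\frac ts}\,a^*.
\end{align*}
The integrand of the second term is nonnegative, and it vanishes if $g=0$ or $u=0$. If $g>0$ and $u\ge b^2/4$, then \eqref{eq:Phi} and $w-gu=(1-g)(w-w_0)+g(c-c_0)$ give
\[
\Phi(gu,w)\le\frac8{b^2}\Big(\frac{(g-1)^2}g(w-w_0)^2+g(c-c_0)^2\Big).
\]
By \eqref{eq:wvar}, \eqref{eq:g} and \eqref{eq:cvar}, it follows that $\Av[\Phi(gu,w)]\le Ca^*t/s+r_t$. Averaging \eqref{eq:expansion} and its absolute value over $i$, $j$ and $B$ completes the proof.
\end{proof}

It remains to bound $a^*$ and $r_t$ in each setting.

\section{Marginally bounded measures}\label{sec:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $n\le3$, the claim follows from \eqref{eq:trivial} and the monotonicity of $\bar H_k$. Let $n\ge4$. By \eqref{eq:chain},
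\[
\sum_{m\le n/2}a_m\le\frac{4\bar H_n}{n}.
\]
The interval $[n/4,n/2]$ contains at least $n/8$ integers, so one of them, $s$, satisfies $a_s\le32\bar H_n/n^2$. Section~\ref{sec:core} applies with this $s$.

By \eqref{MB}, either $u=0$ or $u\ge b^2$. Thus $r_t=0$, and \eqref{eq:Phi} gives $a_t\le b^{-2}\|X_t\|_2^2$ for $0\le t\le s$. The representation \eqref{eq:backward}, which also holds for $t=0$, and Lemma~\ref{lem:drift} show that
\[
\|X_t\|_2\le C\sqrt{a_s}+\frac Cs\sum_{m<s}\sqrt{a_m}
\le C\sqrt{a_s}+C\Big(\frac1s\sum_{m<s}a_m\Big)^{1/2}
\le\frac Cn\sqrt{\bar H_n}.
\]
Hence $a^*\le C\bar H_n/n^2$. If $k\le s$, then \eqref{eq:chain} and Proposition~\ref{prop:information} give
\[
\Big|\bar H_k-\binom k2\bar H_2\Big|\le Ck^2\,\frac ks\,a^*,
\qquad
\bar\Delta_k\le Ck^2\sqrt{\frac ks}\,a^*,
\]
which is \eqref{eq:general}. If $k>s$, then $k/n\ge1/4$, and the right side of \eqref{eq:trivial} is at most $\bar H_n+n^2a^*\le C\bar H_n$.
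\end{proof}

To obtain a relative error, we compare the total entropy with the pair term.

\begin{lemma}\label{lem:total}
For a measure of the form in Theorem~\ref{thm:pair}, \eqref{MB} holds for all pinnings with $b=e^{-2L}$, and $\bar H_N\le CN^2\bar H_2$ with $C$ depending only on $L$.
\end{lemma}

\begin{proof}
In this proof, $C$ and $\kappa>0$ depend only on $L$, and $\sigma_{-i}$ denotes all spins except $\sigma_i$. The density of $\sigma_i$ given $\sigma_{-i}$ lies in $[e^{-2L},e^{2L}]$, and every $\rho_i^\tau$ is an average of such densities. This proves \eqref{MB}. In particular, variances under these one-spin laws are comparable. By moving one-spin terms into the $h_i$, and replacing $L$ by $5L$, we may assume that $\phi_{ij}$ has mean zero in each variable under $\mu_i$ and $\mu_j$, respectively.

We first show that, for bounded $f_j$ and $v_j:=\Var(f_j(\sigma_j))$,
\begin{equation}\label{eq:lowervar}
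\Var\Big(\sum_jf_j(\sigma_j)\Big)\ge\kappa\sum_jv_j.
\end{equation}
Put $\xi_j=f_j(\sigma_j)-\E[f_j(\sigma_j)\mid\sigma_{-j}]$. Then $\kappa v_j\le\E[\xi_j^2]\le v_j$, and $\xi_j$ is orthogonal to all functions of $\sigma_{-j}$. For $i\ne j$, a change of $\sigma_i$ multiplies the conditional density of $\sigma_j$ by $1+O(\|\phi_{ij}\|_\infty)$. It therefore changes $\xi_j$ by at most $C\|\phi_{ij}\|_\infty\sqrt{v_j}$, and orthogonality gives
$|\E[\xi_i\xi_j]|\le C\|\phi_{ij}\|_\infty\sqrt{v_iv_j}$. Thus
\[
\E\Big[\Big(\sum_j\xi_j\Big)^2\Big]\le C\sum_jv_j,
\qquad
\Cov\Big(\sum_jf_j(\sigma_j),\sum_j\xi_j\Big)=\sum_j\E[\xi_j^2]\ge\kappa\sum_jv_j.
\]
The Cauchy--Schwarz inequality proves \eqref{eq:lowervar}.

Let $\bar\mu=\bigotimes_i\mu_i$. Since $\mu$ and $\bar\mu$ have the same one-spin marginals,
\begin{equation}\label{eq:Q}
\bar H_N\le\KL(\mu\mid\bar\mu)+\KL(\bar\mu\mid\mu)
=\sum_{i<j}\E[\phi_{ij}(\sigma_i,\sigma_j)]
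=\sum_{i<j}\int\phi_{ij}c_{ij}=:Q.
\end{equation}
Fix $i$ and consider the random function $\ell(x)=\sum_{j\ne i}\phi_{ij}(x,\sigma_j)$. It satisfies $\E[\ell(x)]=0$ and $\int\ell\,d\mu_i=0$. Let $\gamma_z$ be the probability measure proportional to $e^{h_i+z\ell}\nu_0$. Then $\gamma_1$ is the law of $\sigma_i$ given $\sigma_{-i}$, and $\E\int\ell\,d\gamma_0=0$ because $\gamma_0$ is deterministic. Differentiating in $z$ and then using \eqref{eq:lowervar}, we get
\[
\E[\ell(\sigma_i)]=\E\int_0^1\Var_{\gamma_z}(\ell)\,dz
\ge\kappa\int\E[\ell(x)^2]\,\mu_i(dx)
\ge\kappa\sum_{j\ne i}\int\phi_{ij}^2.
\]
Summing over $i$ gives $\sum_{i<j}\int\phi_{ij}^2\le CQ$. The Cauchy--Schwarz inequality in \eqref{eq:Q} now yields $Q\le C\sum_{i<j}\int c_{ij}^2$. By \eqref{eq:pinsker}, this is at most $CN^2\bar H_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
By Lemma~\ref{lem:total}, $\bar H_n\le\bar H_N\le CN^2\bar H_2$ for every $n$. If $k\le N/K$, apply Theorem~\ref{thm:general} with $n=\lfloor N/K\rfloor\ge N/(2K)$. If $k>N/K$, then $\delta>1/K$ and \eqref{eq:trivial} suffices.
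\end{proof}

\section{Ising models}\label{sec:ising}

Now let $S=\{-1,+1\}$, so that one-spin densities are at most $2$. A pinning may now make a spin almost deterministic. The next lemma shows that this is too rare to matter.

\begin{lemma}\label{lem:rare}
Suppose that \eqref{SI} holds for all pinnings, and that $\rho_i\ge b$ for all $i$, where $b\le1/2$. Suppose also that $\sum_{j\ne i\text{ free}}I^\tau(i;j)\le\Lambda_i$ for every pinning that leaves $i$ free, and put $\Lambda=\frac1{N(N-1)}\sum_i\Lambda_i$. Then, for $2\le k\le N$,
\[
\Big|\bar H_k-\binom k2\bar H_2\Big|\le C\,\frac{Kk}N\,k^2\Lambda
\qquad\text{and}\qquad
\bar\Delta_k\le C\sqrt{\frac{Kk}N}\,k^2\Lambda,
\]
where $C$ depends only on $b$.
\end{lemma}

\begin{proof}
Averaging first over $j$ gives $a_m\le\frac{N-1}{N-1-m}\Lambda$. By \eqref{eq:chain}, both $\bar H_k$ and $\binom k2\bar H_2$ are at most $k^2\Lambda$. So \eqref{eq:trivial} settles the case $k>N/(2K)$. Otherwise, Section~\ref{sec:core} applies with $s=\lfloor N/(2K)\rfloor\ge k$, and $a^*\le3\Lambda$. By \eqref{eq:chain} and Proposition~\ref{prop:information}, it suffices to prove $r_t\le C\Lambda t/s$ for $1\le t\le s$.

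Let $\mathcal B_i$ be the event that $i$ is free at time $t$ and $\min_x\rho_i^{\tau_t}(x)<b/2$. Apply Lemma~\ref{lem:variance} with $r=N$ to $F=2\cdot\ind_{\{\sigma_i=x\}}$. Chebyshev's inequality then gives $\Prob(\mathcal B_i)\le Ct/s$. The event $\{u<b^2/4\}$ is contained in $\mathcal B:=\mathcal B_i\cup\mathcal B_j$, and $\E_{ij}[\ind_{\mathcal B}]\le Ct/s$.

For $g>0$, it follows from \eqref{eq:tangent} and \eqref{eq:Phi} that
\begin{align*}
\Phi(gu,w)&=\Phi(u,w)-c(g-1)+w(g-1-\log g)\\
&\le C\Phi(u,w)+(g-1)^2+w(g-1-\log g).
\end{align*}
By \eqref{eq:g} and \eqref{eq:wvar},
\[
\E_{ij}[w\ind_{\mathcal B}]\le w_0\,\E_{ij}[\ind_{\mathcal B}]
+\big(\E_{ij}[(w-w_0)^2]\,\E_{ij}[\ind_{\mathcal B}]\big)^{1/2}\le C\frac ts\sqrt g.
\]
Since $\sqrt g\,(g-1-\log g)\le C(g-1)^2$ on $(0,b^{-4}]$, we conclude that
\[
r_t\le C\Av[\Phi(u,w)\ind_{\mathcal B}]+C\frac ts\|X_0\|^2
\le\frac C{N(N-1)}\sum_i\Lambda_i\Prob(\mathcal B_i)+C\frac ts\,a_0
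\le C\frac ts\Lambda.\qedhere
\]
\end{proof}

For two binary spins, the chi-square divergence of the joint law from the product of its marginals is the squared correlation coefficient. Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:binary}
\tfrac12\Cov(\sigma_i,\sigma_j)^2\le I(i;j)\le\Corr(\sigma_i,\sigma_j)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ising}(b)]
Let $q_{ij}=\E_{\mu_{J,0}}[\sigma_i\sigma_j]$. We use the inequality of Ding, Song and Sun \cite[Theorem 1.1]{DSS} in the special case of a single boundary spin. It states that, in any external field,
\[
\E[\sigma_i\mid\sigma_j=1]-\E[\sigma_i\mid\sigma_j=-1]\le2q_{ij}.
\]
The left side equals $2\Cov(\sigma_i,\sigma_j)/\Var(\sigma_j)$, which is nonnegative by the FKG inequality. Multiplying by the same bound with $i$ and $j$ exchanged gives $0\le\Corr(\sigma_i,\sigma_j)\le q_{ij}$. This holds in every field, and hence under every pinning. Thus $K(J)=\chi$ by the Perron--Frobenius theorem. Moreover, \eqref{eq:binary} gives $I^\tau(i;j)\le q_{ij}^2\le2I(i;j)$. Lemma~\ref{lem:rare} now applies with $b=1/2$ and $\Lambda=2\bar H_2$.
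\end{proof}

From now on we assume the hypotheses of Theorem~\ref{thm:ising}(a), and $C$ and $\kappa>0$ depend only on $L$. We use two consequences of $K(J)\le L$. First, under any pinning and for any function $F$,
\begin{equation}\label{eq:bessel}
\sum_{j\text{ free}}\frac{\Cov(F,\sigma_j)^2}{\Var(\sigma_j)}\le L\Var(F).
\end{equation}
To see this, note that the left side is the covariance of $F$ with $\sum_j\Cov(F,\sigma_j)\sigma_j/\Var(\sigma_j)$, and apply the Cauchy--Schwarz inequality and \eqref{SI}.

Second, under any pinning, the Hessian of $\psi(z)=\log\E e^{z\cdot\sigma}$ is a covariance matrix in a shifted field, so it is at most $L\,\mathrm{Id}$. In particular, the local fields $\ell_i:=h_i+J_i\cdot\sigma$ are sub-Gaussian under $\mu$. With $\bar\ell_i:=\E\ell_i$, we have
\begin{equation}\label{eq:moments}
\Var(\ell_i)\le L|J_i|^2,\qquad\E[(\ell_i-\bar\ell_i)^4]\le C|J_i|^4.
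\end{equation}
Note also that $|J_i|\le\|J\|\le L$ and $\E[\sigma_i\mid\sigma_{-i}]=\tanh\ell_i$.

\begin{lemma}\label{lem:upper}
Under every pinning that leaves $i$ free,
$\sum_{j\ne i\text{ free}}\Corr(\sigma_i,\sigma_j)^2\le C|J_i|^2$.
\end{lemma}

\begin{proof}
Work under the pinned measure. Let $\alpha_\pm=\Prob(\sigma_i=\pm1)$, and let $P_\pm$ be the law of the other free spins given $\sigma_i=\pm1$. Put $F=\E[\sigma_i\mid\sigma_{-i}]$. By \eqref{eq:bessel}, the sum in question is at most $L\Var(F)/\Var(\sigma_i)$. Bayes' formula gives
\[
\frac{\Var(F)}{\Var(\sigma_i)}
=\alpha_+\alpha_-\sum\frac{(P_+-P_-)^2}{\alpha_+P_++\alpha_-P_-}
\le\sum\frac{P_+^2}{P_-}-1.
\]
The ratio $P_+/P_-$ is proportional to $e^{2J_i\cdot\sigma}$. With $\psi$ taken under $P_-$, the right side therefore equals
\[
e^{\psi(4J_i)-2\psi(2J_i)+\psi(0)}-1\le e^{4L|J_i|^2}-1\le C|J_i|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
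We have $\sum_{i\ne j}\Cov(\sigma_i,\sigma_j)^2\ge\kappa\|J\|_F^2$.
\end{lemma}

\begin{proof}
Since $|\E\tanh\ell_i|=|\E\sigma_i|\le1-1/(2L)$ and $\Var(\ell_i)\le L^3$, Chebyshev's inequality gives $|\bar\ell_i|\le C$.

To bound $\Var(\ell_i)$ from below, we use the Hubbard--Stratonovich transformation. Let $\tilde J=J+2L\,\mathrm{Id}$ and $y=h+\tilde J\sigma+\zeta$, where $\zeta\sim\mathcal N(0,\tilde J)$ is independent of $\sigma$. Completing the square shows that, given $y$, the spins are independent with means $\tanh y_j$. Since $y_j=\ell_j+2L\sigma_j+\zeta_j$ has second moment at most $C$,
\[
\Var(\ell_i)\ge\E\Var(\ell_i\mid y)=\sum_jJ_{ij}^2\,\E[\cosh^{-2}y_j]\ge\kappa|J_i|^2.
\]
By \eqref{eq:moments}, there is then $R=R(L)$ such that the event $\{|\ell_i-\bar\ell_i|\le R\}$ carries at least half of this variance. On the interval $[\bar\ell_i-R,\bar\ell_i+R]$, the derivative of $\tanh$ is bounded below. Hence
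\[
\sum_jJ_{ij}\Cov(\sigma_i,\sigma_j)=\Cov(\tanh\ell_i,\ell_i)
=\E\big[(\tanh\ell_i-\tanh\bar\ell_i)(\ell_i-\bar\ell_i)\big]\ge\kappa|J_i|^2.
\]
Sum over $i$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}(a)]
By \eqref{eq:binary} and Lemma~\ref{lem:upper}, Lemma~\ref{lem:rare} applies with $K=L$, $b=1/(2L)$ and $\Lambda_i=C|J_i|^2$. Lemma~\ref{lem:lower} and \eqref{eq:binary} give
\[
\bar H_2\le\Lambda\le C\|J\|_F^2/N^2\le C\bar H_2.
\]
Both assertions follow.
\end{proof}

\section{The mean-field regime}\label{sec:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Theorem~\ref{thm:ising}(a), it suffices to compute $\bar H_2$. Let $\Sigma$ be the covariance matrix of $\sigma$, and put $v_i=\Sigma_{ii}$ and $\Gamma=\Sigma-D$. We estimate the error $U:=\Gamma-DJ\Sigma$ in the mean-field linear response relation.

Taylor expansion at $\bar\ell_i$ gives
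\[
\tanh\ell_i=\tanh\bar\ell_i+(1-\tanh^2\bar\ell_i)(\ell_i-\bar\ell_i)+O\big((\ell_i-\bar\ell_i)^2\big).
\]
By \eqref{eq:moments}, we get first $v_i=1-\tanh^2\bar\ell_i+O(|J_i|^2)$, and then
\[
\Var(\tanh\ell_i-v_i\ell_i)\le C|J_i|^4.
\]
For $j\ne i$ we have $U_{ij}=\Cov(\tanh\ell_i-v_i\ell_i,\sigma_j)$, so \eqref{eq:bessel} gives $\sum_{j\ne i}U_{ij}^2\le C|J_i|^4$. On the diagonal, $|U_{ii}|=v_i\Cov(\ell_i,\tanh\ell_i)\le C|J_i|^2$. Thus $\|U\|_F\le C\varepsilon\|J\|_F$.

Put $\hat J=D^{1/2}JD^{1/2}$ and $\hat\Gamma=D^{-1/2}\Gamma D^{-1/2}$. The definition of $U$ becomes
\[
(\mathrm{Id}-\hat J)\hat\Gamma=\hat J+D^{-1/2}UD^{-1/2}.
\]
By assumption, $\|(\mathrm{Id}-\hat J)^{-1}\|\le L$ and $\|D^{-1}\|\le L$. Also, $\|(\mathrm{Id}-\hat J)^{-1}\hat J\|_F\ge\kappa\|J\|_F$, since $\|\hat J\|\le L$ and $v_i\ge1/L$. It follows that
\begin{equation}\label{eq:frobenius}
\|\hat\Gamma\|_F^2=\sum_{l=1}^N\Big(\frac{\theta_l}{1-\theta_l}\Big)^2\,(1+O(\varepsilon)).
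\end{equation}

Finally, for $i\ne j$, the density of $\mu_{\{i,j\}}$ with respect to $\mu_i\otimes\mu_j$ is $1+z$, where
\[
z(x,y)=\hat\Gamma_{ij}\,\frac{(x-\E\sigma_i)(y-\E\sigma_j)}{\sqrt{v_iv_j}}.
\]
Under $\mu_i\otimes\mu_j$, the second moment of $z$ is $\hat\Gamma_{ij}^2$, and Lemma~\ref{lem:upper} gives $|z|\le C\varepsilon$. Since $|\Phi(1,1+z)-z^2/2|\le|z|^3$ for $z\ge-1$, we obtain $I(i;j)=\frac12\hat\Gamma_{ij}^2(1+O(\varepsilon))$. Hence
\[
\bar H_2=\frac{\|\hat\Gamma\|_F^2}{2N(N-1)}\,(1+O(\varepsilon)),
\]
and \eqref{eq:frobenius} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABF} M. Aizenman, D. J. Barsky and R. Fern\'andez, \emph{The phase transition in a general class of Ising-type models is sharp}, J. Stat. Phys. 47 (1987), 343--374.

\bibitem{AlevLau} V. L. Alev and L. C. Lau, \emph{Improved analysis of higher order random walks and applications}, Proc. STOC 2020.

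\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan, \emph{Spectral independence in high-dimensional expanders and applications to the hardcore model}, Proc. FOCS 2020.

\bibitem{AL} M. Arnese and D. Lacker, \emph{Approximate independence of typical marginals of high-dimensional probability measures}, arXiv:2611.07460.

\bibitem{BZ} G. Ben Arous and O. Zeitouni, \emph{Increasing propagation of chaos for mean field models}, Ann. Inst. H. Poincar\'e Probab. Statist. 35 (1999), 85--102.

\bibitem{CE} Y. Chen and R. Eldan, \emph{Localization schemes: a framework for proving mixing bounds for Markov chains}, Proc. FOCS 2022.

\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda, \emph{Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion}, Proc. STOC 2021.

\bibitem{DSS} J. Ding, J. Song and R. Sun, \emph{A new correlation inequality for Ising models with external fields}, Probab. Theory Related Fields 186 (2023), 477--492.

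\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni, \emph{A spectral condition for spectral gap: fast mixing in high-temperature Ising models}, Probab. Theory Related Fields 182 (2022), 1035--1051.

\bibitem{Fisher} M. E. Fisher, \emph{Critical temperatures of anisotropic Ising lattices. II. General upper bounds}, Phys. Rev. 162 (1967), 480--485.

\bibitem{JLT} J. Jalowy, M. L\"owe and S. Terveer, \emph{The speed of convergence for propagation of chaos in the mean-field Ising model}, arXiv:2611.17911.

\bibitem{Lacker} D. Lacker, \emph{Quantitative approximate independence for continuous mean field Gibbs measures}, Electron. J. Probab. 27 (2022).

\bibitem{Montanari} A. Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. 19 (2008), 385--403.

\bibitem{RT} P. Raghavendra and N. Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc. SODA 2012.

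\bibitem{RW} Z. Ren and S. Wang, \emph{Size of chaos for Gibbs measures of mean field interacting diffusions}, arXiv:2411.14236.

\bibitem{SM} V. Sessak and R. Monasson, \emph{Small-correlation expansions for the inverse Ising problem}, J. Phys. A 42 (2009), 055001.

\bibitem{Wu} L. Wu, \emph{Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition}, Ann. Probab. 34 (2006), 1960--1989.

\end{thebibliography}

\end{document}
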